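# What Decodable Information Cannot Imply about Representational Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Harvey, Lipshutz and Williams showed that centered kernel alignment (CKA) and canonical correlation analysis (CCA) measure the average agreement between linear decoders. For the Procrustes distance they obtained only bounds, which weaken with dimension. We determine how much any other choice of tasks and decoders, linear or not, could reveal about shape. Consider separating pairs of $N$-neuron representations with Procrustes similarity at least $s$ from pairs with similarity at most $t<s$. The best possible margin has a sharp transition at $t=s^2$. Below the transition it tends to $\max_k(s^{2k}-t^k)>0$. At and above the transition it is $N^{-1}\exp[-\Theta(1+N(t-s^2)/(s-t))]$, with constants depending only on $s$. The obstruction is general: on randomly rotated white Gaussian representations, the expected value of every average decoding similarity is nearly a power series in CKA. In particular, among averages of a function of the canonical correlations, only the mean square has a decoding interpretation that survives in high dimension.

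## 1 Introduction

Neural representations are commonly compared through their geometry, for instance by the Procrustes shape distance [18], or through what can be read out from them. Harvey, Lipshutz and Williams [9] connected these approaches. They showed that CKA [11], the mean squared canonical correlation and GULP [5] all measure the agreement of regularized linear decoders, averaged over random tasks.

Shape fits their picture less well. Their Proposition 3 bounds the Procrustes distance by the average decoding distance, but the bound contains the participation ratio of a difference of kernel matrices, which can grow with the number of neurons. They suggest other task distributions and other decoders, such as classifiers, as extensions of the framework.

Could one of these extensions recover shape? Earlier work gives partial answers. Balan and Dock [2] showed that the square root of the kernel matrix embeds the Procrustes distance in Euclidean space with distortion $\sqrt2$. Cahill et al. [6] and Blum-Smith et al. [4] proved that no Hilbert space embedding does better. Feragen et al. [7] showed that Gaussian kernels of the geodesic distance on a curved manifold cannot be positive definite at every bandwidth.

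These obstructions concern particular calibrations of the distance, and they do not show that any information is lost. The $\sqrt2$ lower bound already holds for a single neuron, where CKA is exactly the square of the Procrustes similarity.

We prove lower bounds that allow every decoder, every task distribution and every calibration, and we match them with constructions. The basic example compares two ways of degrading a population: adding noise to all its neurons, or replacing some of them. These can give Procrustes similarities $s$ and $s^2$, yet no average over decoding tasks appreciably favors the first. Consequently, a known quadratic relation between the Procrustes similarity and one linear decoder is the best possible. We also find how the margin collapses for every finer distinction (Table 1).

The method follows Schoenberg's analysis of positive definite functions on spheres [16] and the noise stability argument for locality-sensitive hashing of O'Donnell, Wu and Zhou [14]. Our constructions build on the determinant kernels of Wolf and Shashua [19].

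| Thresholds ($s$ fixed) | Best margin of any decoding similarity |
|---|---|
| $t<s^2$ | $\max_{k\ge1}(s^{2k}-t^k)+O(1/N)$ |
| $t=s^2$ | $\Theta(1/N)$ |
| $s^2<t<s$ | $N^{-1}\exp\left[-\Theta\left(1+N\frac{t-s^2}{s-t}\right)\right]$ |

*Table 1: Separating Procrustes similarity at least $s$ from similarity at most $t$, for $N\ge2$ neurons and arbitrarily many stimuli.*

## 2 Theoretical Framework for Arbitrary Decoders

A representation is a matrix $X\in\mathbb R^{M\times N}$ of responses of $N$ neurons to $M\ge3$ stimuli, with centered columns and $\|X\|_F=1$. We identify the centered vectors with $\mathbb R^{M-1}$. The **Procrustes similarity** is

$$F(X,Y)=\|X^\top Y\|_*=1-\tfrac12\min_{Q\in O(N)}\|X-YQ\|_F^2 .$$

Write $A=XX^\top$ and $B=YY^\top$, and let $\sigma_1,\dots,\sigma_N$ be the singular values of $X^\top Y$. The nonzero $\sigma_i$ are also the nonzero singular values of $A^{1/2}B^{1/2}$, so $F$ is the fidelity of $A$ and $B$ [8].

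### 2.1 Decoding similarities and their margins

Let $z$ be a random task in a standard Borel space. A decoder is any measurable map $d(X,z)$ into a separable Hilbert space, scaled so that $\mathbb E_z\|d(X,z)\|^2\le1$ for every $X$. Its **decoding similarity** is

$$S(X,Y)=\mathbb E_z\langle d(X,z),d(Y,z)\rangle .$$

The task distribution and the decoder may depend on $M$ and $N$. This definition includes the normalized similarities of [9], as well as the average agreement of support vector machines or deep probes.

Setting $\Phi(X)=d(X,\cdot)$ gives $S(X,Y)=\langle\Phi(X),\Phi(Y)\rangle$ with $\|\Phi\|\le1$. Conversely, any continuous positive semidefinite (PSD) kernel with diagonal at most one is a decoding similarity, with its feature map as the readout. Products of decoding similarities are decoding similarities, by taking tensor products of readouts on independent tasks.

For $0<t<s<1$, define the **best margin**

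$$\Delta_{M,N}(s,t)=\sup_S\Big[\inf_{F(X,Y)\ge s}S(X,Y)-\sup_{F(X,Y)\le t}S(X,Y)\Big].$$

It measures the precision with which even the best decoding similarity must be known to distinguish the two cases. Appending a zero row preserves $F$, so the margin is nonincreasing in $M$. We write $\Delta_N=\lim_{M\to\infty}\Delta_{M,N}$.

### 2.2 A linear decoder with a quadratic gap

The linear decoders of [9] have readout $\frac1M XG(X)^{-1}X^\top z$, where $G(X)$ penalizes the weights. Choose $G(X)=(X^\top X)^{1/2}/M$, adding the projection onto $\ker X$ if needed. The readout is then $A^{1/2}z$. When $\mathbb E zz^\top=I$, the decoding similarity is

$$H(X,Y)=\operatorname{Tr}[A^{1/2}B^{1/2}].$$

The next inequality is known in quantum information theory (see [1]). We give a proof because we will reuse its notation.

**Lemma 1.** $F^2\le H\le F$.

*Proof.* The trace is at most the nuclear norm, so $H\le F$. Take a singular value decomposition $A^{1/4}B^{1/4}=\sum_i\sqrt{h_i}\,u_iv_i^\top$. It has at most $N$ nonzero terms, and $\sum_i h_i=H$. Put

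$$\alpha_i=(u_i^\top A^{1/2}u_i)(v_i^\top B^{1/2}v_i),\qquad y_i=\sqrt{h_i\alpha_i}.$$

By Cauchy–Schwarz, $\sum_i\alpha_i\le\|A^{1/2}\|_F\|B^{1/2}\|_F=1$. The identity

$$A^{1/2}B^{1/2}=\sum_i\sqrt{h_i}\,(A^{1/4}u_i)(B^{1/4}v_i)^\top\tag{1}$$

is a decomposition into rank-one matrices of norms $y_i$. Hence $F\le\sum_i y_i\le\sqrt H$. ∎

## 3 The Special Role of CKA

We first explain why richer decoders help so little. Let $\Gamma,Z$ be independent $(M-1)\times N$ matrices with independent standard Gaussian entries. For a profile $\rho\in[0,1]^N$, let $R=\operatorname{diag}(\rho)$ and

$$\Gamma'=\Gamma R+Z(I-R^2)^{1/2}.\tag{2}$$

The **rotated Gaussian pair** with profile $\rho$ is $X=\Gamma Q/\|\Gamma\|_F$ and $Y=\Gamma'Q'/\|\Gamma'\|_F$, where $Q,Q'$ are independent uniform orthogonal matrices. As $M\to\infty$, its canonical correlations tend to the $\rho_i$, and

$$F\to\frac1N\sum_i\rho_i,\qquad \mathrm{CKA}\to m(\rho):=\frac1N\sum_i\rho_i^2 .$$

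**Proposition 1.** *For every $M$, $N$ and decoding similarity $S$, there are $a_k\ge0$ with $\sum_k a_k\le1$ such that every profile with $m=m(\rho)<1$ satisfies*

$$\Big|\,\mathbb E_\rho S-\sum_{k\ge0}a_km^k\Big|\le\frac{2}{N(1-m)^2}.\tag{3}$$

*Moreover, if $m(\rho')-m(\rho)=\delta>0$, then*

$$\mathbb E_\rho S\le\mathbb E_{\rho'}S+e^{-N\delta^2/9}.\tag{4}$$

Thus every decoding similarity ranks these ensembles as CKA does, up to an exponentially small error. The decoder need not be continuous or rotation invariant.

Call a score **uniformly decodable** if, for every pair of thresholds $t<s$, its best margin is bounded below by a positive constant independent of $M$ and $N$. Here the score replaces $F$ in the definition of the margin.

**Corollary 1.** *Let $g:[0,1]\to\mathbb R$ be continuous. The average of $g$ over the $N$ canonical correlations of two rank-$N$ representations is uniformly decodable if and only if $g(\rho)=a+b\rho^2$ with $b\ge0$.*

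The interpretation of the mean squared canonical correlation in [9] therefore cannot be extended to the mean canonical correlation.

We will repeatedly use the following bound, for $0\le x<1$ and integers $k\ge1$:

$$x^k-(x-k/N)_+^k\le\frac{k^2x^{k-1}}N,\qquad k^2x^{k-1}\le\sum_{i\ge1}(2i-1)x^{i-1}\le\frac2{(1-x)^2}.\tag{5}$$

*Proof of Proposition 1.* Let $f(\Gamma)=\mathbb E_Q\Phi(\Gamma Q/\|\Gamma\|_F)$. The Hermite expansion [10, Ch. 4] associates with $f$ symmetric Hilbert-valued tensors $f_\ell$ of order $\ell$ on $\mathbb R^{M-1}\otimes\mathbb R^N$. They satisfy $\sum_\ell\|f_\ell\|^2\le1$ and

$$\mathbb E_\rho S=\mathbb E\langle f(\Gamma),f(\Gamma')\rangle=\sum_\ell\langle f_\ell,(I\otimes R)^{\otimes\ell}f_\ell\rangle .$$

Since $f(\Gamma Q)=f(\Gamma)$, each $f_\ell$ is fixed by $(I\otimes Q)^{\otimes\ell}$. Taking $Q=-I$ shows that the odd terms vanish. Set $a_k=\|f_{2k}\|^2$. By Lemma 7 in Appendix A.2, the term of order $2k$ lies between $a_kL_k(m)$ and $a_kU_k(m)$, where $L_0=U_0=1$ and

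$$L_k(m)=(m-k/N)_+^k,\qquad U_k(m)=\prod_{i=0}^{k-1}\frac{Nm+2i}{N+2i}.$$

Equation (5) bounds $m^k-L_k(m)$ as required for (3). For $0<m<1$, $U_k(m)$ is the $k$th moment of a $\mathrm{Beta}(Nm/2,N(1-m)/2)$ variable, which has mean $m$ and variance at most $2/N$. For $x\in[0,1]$,

$$x^k-m^k-km^{k-1}(x-m)\le\frac{(x-m)^2}{(1-m)^2}.$$

Indeed, the left side divided by $(x-m)^2$ is a polynomial in $x$ with nonnegative coefficients, so it is largest at $x=1$. Taking expectations bounds $U_k(m)-m^k$ and proves (3). The case $m=0$ is immediate.

For (4), first let $k\le N\delta/3$. Then $U_k(m)\le(m+2k/N)^k\le L_k(m+\delta)$. For larger $k$, the first $\lfloor N\delta/3\rfloor+1$ factors of $U_k(m)$ are each at most $m+2\delta/3\le1-\delta/3$. Hence $U_k(m)\le e^{-N\delta^2/9}$. Summing against $a_k$ gives (4). ∎

*Proof of Corollary 1.* Sufficiency is the CCA identity of [9].

If $x\mapsto g(\sqrt x)$ is not affine, there are $x_0<x_1$ whose midpoint $m$ satisfies $2g(\sqrt m)\ne g(\sqrt{x_0})+g(\sqrt{x_1})$. For even $N$, compare the constant profile $\sqrt m$ with the profile that is half $\sqrt{x_0}$ and half $\sqrt{x_1}$. As $M\to\infty$, their scores tend to distinct limits that do not depend on $N$. For thresholds strictly between those limits, (3) bounds the limiting margin by $4/(N(1-m)^2)$.

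Finally, (4) excludes $b<0$. ∎

## 4 The Limits of Inferring Shape from Decoding

Our main result identifies the best margin for the Procrustes similarity. It is proved in Appendix A.1.

**Proposition 2.** *Fix $s\in(0,1)$.*

*(a) If $0<t<s^2$, then for every $N$,*

$$0\le\Delta_N(s,t)-\max_{k\ge1}\,(s^{2k}-t^k)\le\frac2{N(1-t)^2}.$$

*(b) There are $c,C>0$, depending only on $s$, such that for every $N\ge2$ and $s^2\le t<s$,*

$$\frac cN\exp\Big(-CN\,\frac{t-s^2}{s-t}\Big)\le\Delta_N(s,t)\le\frac CN\exp\Big(-cN\,\frac{t-s^2}{s-t}\Big).$$

The proof also gives two explicit bounds:

$$\Delta_N(s,t)\le s^{2N(t-s^2)}\qquad(s^2\le t<s),\tag{6}$$

$$\Delta_N(s,s-\varepsilon)\le\exp\Big(-\frac{s(1-s)(N-1)}{32\,\varepsilon}\Big)\qquad\Big(0<\varepsilon\le\frac{s(1-s)}{16}\Big).\tag{7}$$

For example, the linear decoder of Section 2.2 separates $F\ge0.5$ from $F\le0.2$ with margin at least $0.05$ at every population size. With 1000 neurons and enough stimuli, no decoder separates $F\ge0.5$ from $F\le0.3$ with margin $10^{-30}$. Appendix A.3 shows that a number of stimuli linear in $N$ already forces exponential decay.

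The upper bounds also hold, with a factor of two, for the squared decoding distance $\mathbb E_z\|d(X,z)-d(Y,z)\|^2$ with the roles of the two classes exchanged. This is because the ensembles we compare have the same marginals, so the terms $S(X,X)$ and $S(Y,Y)$ cancel.

**Corollary 2.**

*(a) Let $\phi,\psi$ be nondecreasing. If for all $M,N$ some decoding similarity satisfies $\phi(F)\le S\le\psi(F)$, then $\phi(s)\le\psi(s^2)$ on $(0,1)$. Lemma 1 attains equality at every $s$.*

*(b) Fix $N\ge2$. If $\phi$ is nondecreasing and $\phi(F)$ is a decoding similarity for every $M$, then $\phi$ is constant on $(0,1)$.*

*(c) Fix a continuous $\Psi:[-1,1]^p\to\mathbb R$ and $s^2<t<s$. The best margin of $\Psi(S_1,\dots,S_p)$, over all decoding similarities $S_1,\dots,S_p$, tends to zero as $M\to\infty$ and then $N\to\infty$.*

Part (a) says that the quadratic gap cannot be narrowed at any point. Part (b) fails for $N=1$, where $H=F^2$. Part (c) says that combining a fixed number of decoding analyses does not move the transition.

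*Proof.* (a) We have $\phi(s)-\psi(s^2)\le\Delta_N(s,s^2)\to0$.

(b) Divide a compact subinterval of $(0,1)$ into steps of length $\varepsilon$. By (7), $\phi$ increases by at most $e^{-c/\varepsilon}$ on each step, with $c>0$ depending only on the subinterval. Sum the increments and let $\varepsilon\to0$.

(c) For large $N$, choose $m\in(s^2,t)$ with $Nm$ an integer. The constant profile $\sqrt m$ has limiting Procrustes similarity above $s$. The profile with $Nm$ ones and zeros elsewhere has limiting similarity below $t$. Every monomial in $S_1,\dots,S_p$ is a decoding similarity, so by (3) its expectations under these profiles differ by at most $4/(N(1-t)^2)$. Now approximate $\Psi$ uniformly by polynomials. ∎

## 5 Discussion

The link between decoding and shape in [9] can be made independent of dimension by changing the weight penalty, at the price of a quadratic gap. We have shown that no further change of penalty, tasks or decoder removes this gap. Finer distinctions are possible at each fixed $N$, but the decoding similarity must then be known to a number of digits proportional to $N$.

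These are worst-case statements over pairs of representations. A restricted family of trained networks may obey a tighter relation. We have also fixed the task distribution before seeing the pair, so our bounds do not cover the best-case and worst-case alignments of [9]. Finally, Proposition 2(b) determines the exponent only up to factors depending on $s$. Its exact value remains open.

## A Appendix

### A.1 Bounds on the best margin

Throughout this section, $\delta=t-s^2$ and $\varepsilon=s-t$.

#### A.1.1 Upper bound

We first reduce the problem to a comparison of moments. For $\rho\in[0,1]^N$ and $j\in\mathbb Z_{\ge0}^N$, write $\rho^{2j}=\prod_i\rho_i^{2j_i}$.

**Lemma 2.** *Let $w\in\mathbb R^N$ be positive weights summing to one. Let $\mu$ be a finitely supported distribution on $\{\rho\in[0,1)^N:w^\top\rho\ge s\}$, and $\nu$ one on $\{\rho\in[0,1]^N:w^\top\rho\le t\}$. Then*

$$\Delta_N(s,t)\le D(\mu,\nu):=\sup_j\big(\mathbb E_\mu\rho^{2j}-\mathbb E_\nu\rho^{2j}\big).$$

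*Proof.* Start from $\Gamma,\Gamma'$ in (2). Multiply the $i$th column of each by $\sqrt{w_i}$, multiply all $2N$ columns by independent random signs, and normalize to obtain $X,Y$.

Averaging $\Phi(X)$ over the signs gives a function $f(\Gamma)$ that is even in each column, and $\mathbb E S=\mathbb E\langle f(\Gamma),f(\Gamma')\rangle$. Group the Hermite expansion of $f$ by its degree in each column. Only even degrees occur, so

$$\mathbb E S=\sum_j a_j\rho^{2j},\qquad a_j\ge0,\quad\sum_ja_j\le1,$$

with $a_j$ independent of $\rho$. The index $j=0$ shows that $D(\mu,\nu)\ge0$. Therefore $\mathbb E_\mu S-\mathbb E_\nu S\le D(\mu,\nu)$.

Next we control $F$. Let $W=[\Gamma\ Z]/\sqrt{M-1}$ and $0<\eta<1$. The singular values of a standard Gaussian $n\times p$ matrix with $n\ge p$ lie within $\sqrt p+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ [17, Cor. 5.35]. If $M-1\ge72N/\eta^2$, it follows that $\|W^\top W-I\|_{\rm op}\le\eta$ except with probability $2e^{-\eta^2(M-1)/72}$.

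Up to signs and normalization, the representations are $WT_1$ and $WT_2$, where $\|T_1\|_F=\|T_2\|_F=1$ and $T_1^\top T_2=\operatorname{diag}(w_i\rho_i)$. On the event above, $\|T_1^\top W^\top WT_2\|_*$ is within $\eta$ of $w^\top\rho$, and $\|WT_1\|_F\|WT_2\|_F$ is within $\eta$ of one. Since $F\le1$, we get $|F-w^\top\rho|\le2\eta$.

Recall that $|S|\le1$. If $w^\top\rho\ge s+2\eta$ under $\mu$ and $w^\top\rho\le t-2\eta$ under $\nu$, we conclude that

$$\Delta_{M,N}(s,t)\le D(\mu,\nu)+8e^{-\eta^2(M-1)/72}.\tag{8}$$

In general, multiply the profiles of $\mu$ by $1+\zeta$ and those of $\nu$ by $1-\zeta$, for small $\zeta>0$. Apply (8), let $M\to\infty$, and then let $\zeta\to0$. The last limit commutes with the supremum over $j$, because the moments under the rescaled $\mu$ decay geometrically in $\sum_i j_i$, uniformly for small $\zeta$. ∎

**Noise versus replacement.** Take equal weights. Let $\mu$ be concentrated on $(s,\dots,s)$, and let $\nu$ be uniform on the binary profiles with $r=\lfloor tN\rfloor$ ones. If $j$ has $k$ nonzero entries, then

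$$\mathbb E_\mu\rho^{2j}\le s^{2k},\qquad\mathbb E_\nu\rho^{2j}=\prod_{i=0}^{k-1}\frac{(r-i)_+}{N-i}\ge(t-k/N)_+^k .$$

Hence

$$\Delta_N(s,t)\le D(\mu,\nu)\le\sup_{k\ge0}\big[s^{2k}-(t-k/N)_+^k\big].\tag{9}$$

Together with (5), this proves the upper bound in Proposition 2(a).

If $\delta\ge0$, the terms of (9) with $k\le N\delta$ are nonpositive, which proves (6). For the remaining terms, replace $t$ by $s^2$ and use (5) to bound them by $k^2s^{2k-2}/N$. Since $k^2s^{k-1}\le2/(1-s)^2$,

$$\Delta_N(s,t)\le\frac{2s^{N\delta-1}}{N(1-s)^2}.\tag{10}$$

**Nearby thresholds.** To prove (7), assume $\varepsilon\le s(1-s)/16$ and put $n=N-1$. Give neuron $0$ the weight $w_0=(1+s)/2$, and give each of the other $n$ neurons the weight $(1-s)/(2n)$. Let $a=4\varepsilon/(1-s)$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(1/8)$ variables with average $\bar\xi$. Define

$$\mu:\quad\rho_0=b:=\frac{s-2\varepsilon}{w_0},\quad\rho_i=a\quad(i\ge1),$$

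$$\nu:\quad\rho_0=\frac{s-\varepsilon-8\varepsilon\bar\xi}{w_0},\quad\rho_i=4a\xi_i\quad(i\ge1).$$

These profiles lie in the ranges required by Lemma 2, with $w^\top\rho=s$ and $w^\top\rho=t$ respectively.

Fix $j$, and let $k$ count the indices $i\ge1$ with $j_i>0$. The corresponding $\xi_i$ all equal one with probability $8^{-k}$. On this event, those coordinates contribute at least $16^k$ times their contribution under $\mu$. The conditional mean of $\rho_0$ is

$$\frac{s-2\varepsilon-7\varepsilon k/n}{w_0}\ge b\Big(1-\frac{8\varepsilon k}{ns}\Big)\ge b\,4^{-8\varepsilon k/(ns)}.$$

Here we used $s-2\varepsilon\ge7s/8$ and $1-x\ge4^{-x}$ on $[0,1/2]$. Jensen's inequality gives

$$\mathbb E_\nu\rho^{2j}\ge2^{k(1-32j_0\varepsilon/(ns))}\,\mathbb E_\mu\rho^{2j}.$$

Thus only indices with $j_0>ns/(32\varepsilon)$ can make a positive contribution to $D(\mu,\nu)$. For these, $\mathbb E_\mu\rho^{2j}\le b^{2j_0}$, where $b\le2s/(1+s)\le e^{-(1-s)/2}$. This proves (7).

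**Combining the bounds.** If $\varepsilon\ge s(1-s)/16$, then (10) gives the upper bound in Proposition 2(b). Otherwise, use $N-1\ge N/2$ and $\delta\le s(1-s)$ in (7) to obtain

$$\Delta_N(s,t)\le e^{-N/8}e^{-N\delta/(128\varepsilon)}\le\frac8N e^{-N\delta/(128\varepsilon)}.$$

#### A.1.2 Lower bound

The constructions below work for every $M$. By Lemma 1, the decoding similarity $H^k$ has margin at least $s^{2k}-t^k$. This completes Proposition 2(a).

For part (b) we use determinants. For symmetric matrices $P,P'$ and $x\ge0$, the Cauchy–Binet formula gives

$$\det(I+xPP')=\sum_kx^k\langle\wedge^kP,\wedge^kP'\rangle_F ,$$

so this is a PSD kernel in $(P,P')$. Products, exponentials and limits of PSD kernels are PSD. All infinite products below converge uniformly and are therefore continuous.

**Lemma 3.** $\Delta_N(s,t)\ge2^{-(N+1)/\varepsilon}$.

*Proof.* For $\beta>0$, the product formula for the hyperbolic cosine shows that

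$$K=\prod_{i=1}^N\cosh(\beta\sigma_i)=\prod_{l\ge1}\det\Big(I+\frac{\beta^2AB}{\pi^2(l-1/2)^2}\Big)$$

is PSD. It satisfies $2^{-N}e^{\beta F}\le K\le e^{\beta F}$, so $e^{-\beta}K$ is a decoding similarity. For $\beta=(N+1)\log2/\varepsilon$, its margin is at least $e^{-\beta}(2^{-N}e^{\beta s}-e^{\beta t})=e^{-\beta(1-t)}\ge e^{-\beta}$. ∎

Near $t=s^2$ we need a finer construction that perturbs $H$. Define

$$\chi(x)=x-\log(1+x),\qquad x\ge0.$$

This function is increasing and convex, with $\tfrac14\min(x,x^2)\le\chi(x)\le x$.

**Lemma 4.** *For every $\gamma\in(0,1)$ there are an integer $J\ge1$ and numbers $\omega_l\ge\pi l/J$ such that, for all $x\ge0$,*

$$(1-\gamma)\chi(x)\le\frac1J\sum_{l\ge1}\log\Big(1+\frac{x^2}{\omega_l^2}\Big)\le\chi(x).$$

*Proof.* On $(0,\infty)$, the integrals of $\log(1+x^2/\omega^2)$ against $d\omega$ and $d\omega/(1+\omega^2)$ are $\pi x$ and $\pi\log(1+x)$. Therefore

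$$\chi(x)=\int_0^\infty\log\Big(1+\frac{x^2}{\omega^2}\Big)d\tau(\omega),\qquad d\tau=\frac{\omega^2\,d\omega}{\pi(1+\omega^2)}.$$

Define $\omega_l$ by $\tau([0,\omega_l])=l/J$. The integrand decreases in $\omega$, so the normalized sum lies between the integrals over $[\omega_1,\infty)$ and $[0,\infty)$. Suppose $\omega_1\le1$. Since $\log(1+v^2)\le\min(v,v^2)$ for $v\ge0$, the omitted integral is at most

$$\frac{\omega_1}\pi\min(x,x^2)\le\frac{4\omega_1}\pi\chi(x).$$

As $\omega_1\to0$ when $J\to\infty$, a large $J$ suffices. ∎

Set $\theta=\sqrt s$, $\gamma=(1-\theta)/2$ and $\lambda=1/(s(1-\theta)^2)$, and take $J,\omega_l$ from Lemma 4. These depend only on $s$. For $\beta>0$, define the PSD kernel

$$K_\beta=e^{J(\lambda-1)\beta H}\,\det(I+\beta A^{1/2}B^{1/2})^J\prod_{l\ge1}\det\Big(I+\frac{\beta^2AB}{\omega_l^2}\Big).$$

**Lemma 5.** $\log K_\beta\le J\lambda\beta F$.

*Proof.* Weyl's inequality $|\det(I+T)|\le\prod_i(1+\sigma_i(T))$ [3] and Lemma 4 give

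$$\frac1J\log K_\beta\le(\lambda-1)\beta H+\sum_i\big[\log(1+\beta\sigma_i)+\chi(\beta\sigma_i)\big]=(\lambda-1)\beta H+\beta F.$$

Now use $H\le F$. ∎

**Lemma 6.** *If $F\ge s$ and $\beta\le N$, then $\frac1J\log K_\beta\ge\lambda\beta s^2+\gamma\beta^2s^2/(4N)$.*

*Proof.* Use $h_i,\alpha_i,y_i$ from Lemma 1, and put $y=\sum_i y_i\ge F$. The nonzero eigenvalues of $A^{1/2}B^{1/2}$ are the $h_i$. By Lemma 4,

$$\frac1J\log K_\beta\ge\lambda\beta H-\sum_i\chi(\beta h_i)+(1-\gamma)\sum_i\chi(\beta\sigma_i).\tag{11}$$

Rotfel'd's theorem [3, Thm. IV.2.14] states that $T\mapsto\sum_i g(\sigma_i(T))$ is subadditive whenever $g:[0,\infty)\to[0,\infty)$ is concave with $g(0)=0$. Apply it to (1) with $g(x)=\log(1+\beta x)$. This yields

$$\sum_i\chi(\beta\sigma_i)\ge\sum_i\chi(\beta y_i)-\beta(y-F).\tag{12}$$

For each $h_i>0$ we also have

$$\chi(\beta h_i)\le\theta\,\chi(\beta y_i)+\lambda\beta\,\frac{(h_i-sy_i)^2}{h_i}.$$

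If $h_i\le\theta y_i$, this follows from convexity and $\chi(0)=0$. Otherwise $sy_i<\theta h_i$, and the last term is at least $\lambda(1-\theta)^2\beta h_i\ge\beta h_i$. Summing, and using $\sum_i y_i^2/h_i=\sum_i\alpha_i\le1$, we get

$$\sum_i\chi(\beta h_i)\le\theta\sum_i\chi(\beta y_i)+\lambda\beta(H-2sy+s^2).\tag{13}$$

Substitute (12) and (13) into (11). Since $1-\gamma-\theta=\gamma$,

$$\frac1J\log K_\beta\ge\lambda\beta(2sF-s^2)+(2s\lambda-1)\beta(y-F)+\gamma\sum_i\chi(\beta y_i).$$

The first term is at least $\lambda\beta s^2$, and the second is nonnegative. There are at most $N$ nonzero $y_i$, and their sum is at least $s$. By Jensen's inequality, $\sum_i\chi(\beta y_i)\ge N\chi(\beta s/N)\ge\beta^2s^2/(4N)$. ∎

We can now finish Proposition 2(b). Put $\delta_0=\gamma s^2/(8\lambda)$. If $\delta>\delta_0$, Lemma 3 gives $\Delta_N(s,t)\ge\exp(-2N\delta/(\delta_0\varepsilon))$.

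If $0\le\delta\le\delta_0$, take

$$\beta=1+\frac{4\lambda N\delta}{\gamma s^2}\le1+\frac N2\le N.$$

By Lemma 5, $e^{-J\lambda\beta}K_\beta$ is a decoding similarity, and $\log K_\beta\le J\lambda\beta t$ whenever $F\le t$. By Lemma 6, whenever $F\ge s$,

$$\log K_\beta-J\lambda\beta t\ge J\beta\Big(\frac{\gamma s^2\beta}{4N}-\lambda\delta\Big)\ge\frac{\gamma s^2}{4N}.$$

The margin is therefore at least $\frac{\gamma s^2}{4N}e^{-J\lambda\beta}$, which has the form $(c/N)e^{-CN\delta}$. Since $\varepsilon<1$, this proves the required lower bound. ∎

### A.2 Noise stability of rotation-invariant tensors

The eigenvalues below are normalized zonal polynomials [12, Ch. VII; 13], whose behavior in many variables is studied in [15]. We derive the bounds that we need directly.

**Lemma 7.** *Let $v\in(\mathbb R^N)^{\otimes2k}$ be a unit vector fixed by $Q^{\otimes2k}$ for every $Q\in O(N)$. For $R=\operatorname{diag}(\rho)$ and $m=m(\rho)$,*

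$$L_k(m)\le\langle v,R^{\otimes2k}v\rangle\le U_k(m).$$

*Proof.* We may assume that $k\ge1$ and, by continuity, that $R$ is invertible. Write $\pi(T)=T^{\otimes2k}$, and let $\Pi=\mathbb E_Q\pi(Q)$ be the orthogonal projection onto the fixed vectors. It suffices to bound the eigenvalues of the symmetric operator $\Pi\pi(R)\Pi$ on the range of $\Pi$.

We use the standard decomposition of a tensor power into irreducible $GL_N$-modules. It implies that the space is spanned by the translates $\pi(T)e$ of highest weight vectors $e$. Each such vector has a partition $\ell$ of $2k$, with at most $N$ parts, for which $\pi(b)e=\prod_i b_{ii}^{\ell_i}e$ for every invertible upper triangular $b$.

The QR factorization of $T$ shows that $\Pi\pi(T)e$ is a multiple of $\Pi e$. Thus the vectors $\Pi e$ span the range of $\Pi$. If $\Pi e\ne0$, applying diagonal sign matrices shows that $\ell=2\kappa$ for a partition $\kappa$ of $k$. The QR factorization of $RQ$ then gives

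$$\Pi\pi(R)\Pi e=\varphi_\kappa\,\Pi e,\qquad\varphi_\kappa=\mathbb E_Q\prod_i p_i^{\kappa_i}.$$

Here $q_1,\dots,q_N$ are the columns of $Q$, and $p_i$ is the squared distance from $Rq_i$ to the span of $Rq_1,\dots,Rq_{i-1}$.

*Lower bound.* Let $P_i$ project onto the orthogonal complement of that span, so that $p_i=q_i^\top RP_iRq_i$. The matrix $RP_iR$ annihilates $q_1,\dots,q_{i-1}$ and has trace at least $Nm-(i-1)$. For $i\le\min(k,N)$,

$$\mathbb E[p_i\mid q_1,\dots,q_{i-1}]=\frac{\operatorname{Tr}[RP_iR]}{N-i+1}\ge(m-k/N)_+ .$$

Since $\kappa$ has at most $k$ parts, applying conditional Jensen from the last factor to the first gives $\varphi_\kappa\ge L_k(m)$.

*Upper bound.* We have $p_i\le q_i^\top R^2q_i$. By Hölder's inequality, for a standard Gaussian vector $g\in\mathbb R^N$,

$$\varphi_\kappa\le\mathbb E(q_1^\top R^2q_1)^k=\frac{\mathbb E(g^\top R^2g)^k}{\prod_{i<k}(N+2i)}.$$

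The moment generating function of $g^\top R^2g$ is $\exp\big(\sum_{l\ge1}(2x)^l\operatorname{Tr}[R^{2l}]/(2l)\big)$. Since $\operatorname{Tr}[R^{2l}]\le Nm$, its coefficients are at most those of $(1-2x)^{-Nm/2}$. The numerator is therefore at most $\prod_{i<k}(Nm+2i)$. ∎

### A.3 Finitely many stimuli

Suppose $s^2<t<s$, and again write $\delta=t-s^2$. Apply the noise-versus-replacement construction with $s_1=s+\delta/8$ and $t_1=t-\delta/8$. Then $s_1\le(1+s)/2$ and $t_1-s_1^2\ge\delta/2$. The argument for (6) gives $D(\mu,\nu)\le s_1^{N\delta}$. Taking $\eta=\delta/16$ in (8), we obtain

$$\Delta_{M,N}(s,t)\le\Big(\frac{1+s}2\Big)^{N\delta}+8e^{-N}\qquad\text{whenever}\quad M\ge1+\frac{18432\,N}{\delta^2}.$$

For fixed thresholds above the transition, the best margin is therefore exponentially small in $N$ as soon as the number of stimuli is a sufficiently large multiple of the number of neurons.
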